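# On the Sharp Order of Approximation of Operator-Valued Riccati Equations for Weakly Damped Waves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error in approximating an operator-valued Riccati equation can be bounded by the error of the governing semigroup. We ask whether this bound gives the true order, and show that for sensors of limited smoothness it does not. Assume uniform exponential stability, a bounded actuator, and a sensor of smoothness $s\ge1$ in a Hilbert scale adapted to the generator. Then the error of the algebraic Riccati solution is bounded by a resolvent error plus the semigroup error on data of smoothness $2s$. Variants hold for all $s>0$ and for the differential equation with zero initial value.

We then consider the wave equation with constant weak damping on a $d$-dimensional cube, discretized by tensor-product elements of degree $k$ on uniform meshes. We determine the exact worst-case order in the energy operator norm for all $k,s,d$. With $\theta=2k/(2k+1)$, the semigroup converges with order $\min\{k,\theta s\}$. The algebraic Riccati solution converges with order $\min\{k,s+1,2\theta s\}$ if $d\ge2$, and $\min\{k,s+1,2s\}$ if $d=1$.

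## 1. Introduction

Optimal feedback laws and Kálmán filters for partial differential equations are computed from Riccati equations whose unknown is an operator. We study the time-dependent equation
$$\dot\Sigma=A\Sigma+\Sigma A^*-\Sigma BB^*\Sigma+C^*C,\qquad \Sigma(0)=0,\tag{1}$$
and the time-independent equation
$$A\Sigma+\Sigma A^*-\Sigma BB^*\Sigma+C^*C=0.\tag{2}$$
Here $A$ generates a $C_0$-semigroup $S(t)$ on a Hilbert space $H$. The actuator $B:U\to H$ and the sensor $C:H\to Y$ are bounded.

In a computation, $H$ is replaced by a closed subspace $H_n$ with orthogonal projection $\pi_n$. The coefficients become a generator $A_n$ on $H_n$, the actuator $\pi_nB$, and the sensor $C|_{H_n}$. We write $\Sigma_n$ for the resulting solution, extended by zero, and put $S_n(t)=e^{tA_n}\pi_n$.

### 1.1. Known Error Estimates for Operator-Valued Riccati Equations

Most convergence rates for $\Sigma_n$ concern parabolic problems. Ito [11] obtained first order, Kroller and Kunisch [15] second order up to a logarithm, and Burns and Cheung [4] higher orders for smooth coefficients. Hansen, Stillfjord and Åberg [9] recently analyzed a full discretization. For hyperbolic boundary control, Hendrickson and Lasiecka [10] proved convergence of regularized schemes.

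The closest work is that of Cheung [5], which does not require analyticity. It assumes that $BB^*$ and $C^*C$ map into a compactly embedded space $K$, and bounds $\|\Sigma-\Sigma_n\|$ in terms of $\|S(t)-S_n(t)\|_{\mathcal L(K,H)}$. For a weakly damped string, it obtains order $k$ with elements of degree $k$ when the sensor and actuator profiles have $k+3$ derivatives and vanish to that order at the boundary.

Higher orders are known for related quantities. Kovács, Larsson and Lindgren [14] obtain twice the strong order for the weak error of the stochastic wave equation. Kovács, Lang and Petersson [13] treat covariance operators, which correspond to $B=0$. These arguments place the smoothness of the covariance on the side that meets the semigroup error, so for a single sensor they return the semigroup error at that sensor's smoothness. Trautmann, Vexler and Zlotnik [18] prove a higher order for the optimal cost than for the state in a wave control problem.

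### 1.2. Contributions of This Work

We ask: *is the semigroup error the true size of the Riccati error, and if not, what is?*

Let $K_r$ denote the elements with $r$ orders of smoothness relative to $A$, and let $C^*\in\mathcal L(Y,K_s)$. For finitely many sensors this is equivalent to $C^*C\in\mathcal L(H,K_s)$, the condition in [5]. Under uniform exponential stability and for $s\ge1$, Theorem 1 gives for (2)
$$\|\Sigma-\Sigma_n\|\le c\Big(\sup_{t\ge0}e^{\alpha t}\|S(t)-S_n(t)\|_{\mathcal L(K_{2s},H)}+\|A^{-1}-A_n^{-1}\pi_n\|_{\mathcal L(K_s,H)}\Big).$$
Thus the semigroup error is measured on data twice as smooth as the sensor. The actuator need be neither smooth nor compact, and $n$ need not be large.

Theorem 2 applies this to waves with constant damping on general meshes. For weak constant damping on uniformly meshed cubes, Theorem 3 shows that the worst-case error over unit balls of sensors and actuators is comparable to $h^\nu$. With $\theta=2k/(2k+1)$, the order $\nu$ is as follows.

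| Dimension | Equation (2) | Equation (1) at a fixed time |
|---|---|---|
| $d\ge2$ | $\min\{k,\ s+1,\ 2\theta s\}$ | $\min\{k,\ \theta(s+1),\ 2\theta s\}$ |
| $d=1$ | $\min\{k,\ s+1,\ 2s\}$ | $\min\{k,\ \theta(s+1),\ 2s\}$ |

*Table 1. The exact order $\nu$. The semigroup has order $\min\{k,\theta s\}$ in every dimension.*

The factor $\theta$ is the loss caused by numerical dispersion. The Riccati equation responds only to differences of phase errors. In one dimension nearby frequencies have nearly equal phase errors, whereas in higher dimensions the phase error also depends on direction. Babuška and Sauter [2] found a related dichotomy for the Helmholtz equation. There the scheme must be modified to remove the one-dimensional loss, while for (2) the standard scheme is already free of it.

### 1.3. Structure of the Paper

Section 2 fixes the setting, and Section 3 proves the abstract estimate. Section 4 applies it to waves, and Section 5 establishes Table 1. The appendices prove the finite element facts that we use.

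## 2. Problem Setting

### 2.1. Notation

Hilbert spaces are complex and separable, with inner products linear in the first argument. The letter $c$ denotes positive constants independent of $n$ and $h$. Fix $s>0$ and assume the following.

* **(A1)** There are $M,\alpha>0$ with $\|S(t)\|,\|S_n(t)\|\le Me^{-\alpha t}$ for all $t\ge0$ and all $n$.
* **(A2)** There is a self-adjoint operator $J\ge I$, with Hilbert scale $K_r$ normed by $\|z\|_r=\|J^rz\|$, such that $\mathcal D(A)=K_1$ and $A:K_{r+1}\to K_r$ is an isomorphism for $0\le r\le2s$.
* **(A3)** $B\in\mathcal L(U,H)$ and $C^*\in\mathcal L(Y,K_s)$.

By duality, $A^*$ extends to a bounded map $K_{-r}\to K_{-r-1}$ for $0\le r\le 2s$, and $F:=C^*C$ belongs to $\mathcal L(K_{-s},K_s)$. Put $G=BB^*$, $T=A^{-1}$ and $T_n=A_n^{-1}\pi_n$. For $l\ge0$, let $E_l$ be the spectral projection of $J$ for $[2^l,2^{l+1})$. Put $\Pi_l=E_0+\dots+E_l$, with $\Pi_l=0$ for $l<0$.

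We treat both equations using a horizon $\tau\in(0,\infty]$. If $\tau<\infty$, then $\Sigma$ denotes the solution of (1) at time $\tau$. If $\tau=\infty$, it denotes the nonnegative solution of (2). Define
$$\varepsilon_n(r)=\sup_{t\ge0}e^{\alpha t}\|S(t)-S_n(t)\|_{\mathcal L(K_r,H)},$$
$$\rho_n(r)=\|T-T_n\|_{\mathcal L(K_r,H)}+\mathbf 1_{\{\tau<\infty\}}\,\varepsilon_n(r+1),$$
$$\delta_n=\begin{cases}\varepsilon_n(2s)+\rho_n(\min\{s,2s-1\}),&s\ge\frac12,\\ (\varepsilon_n(1)+\rho_n(0))^{2s},&s<\frac12.\end{cases}$$
Both $\varepsilon_n$ and $\rho_n$ are nonincreasing in $r$. Interpolation with $\varepsilon_n(0)\le2M$ gives
$$\varepsilon_n(s)^2\le2M\varepsilon_n(2s)\le c\,\delta_n.\tag{3}$$

### 2.2. Variational Form of the Riccati Equations

Define the maps into $L^2(0,\tau;Y)$
$$(\mathcal O\phi)(t)=CS^*(t)\phi,\qquad(\mathcal Du)(t)=\int_0^tCS^*(t-t')Bu(t')\,dt'.$$
Linear-quadratic theory [6, Chapter 6] gives
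$$(\Sigma\phi,\phi)=\min_{u\in L^2(0,\tau;U)}\|\mathcal O\phi+\mathcal Du\|^2+\|u\|^2.\tag{4}$$
The same formula holds for $\Sigma_n$, with $\mathcal O_n,\mathcal D_n$ defined using $S_n$.

Let $u$ be the minimizer in (4), let $x$ be the mild solution of $x'=A^*x+Bu$ with $x(0)=\phi$, and put $y=Cx$. The first-order condition is
$$u=-\mathcal D^*y=-B^*p,\qquad p(t)=\int_t^\tau S(t'-t)Fx(t')\,dt'.\tag{5}$$

## 3. An Error Estimate for Time-Dependent and Time-Independent Approximations

The operator $F$ smooths on both sides. One side makes $Fx$ smooth in space, and the other makes it smooth in time. We convert the time derivatives into further spatial smoothness by integration by parts, a device familiar from the Trotter–Kato estimates of Ito and Kappel [12].

In this section, constants depend only on $s$, the constants in (A1) and (A2), and upper bounds for the norms in (A3). In particular they are independent of $\tau$.

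### 3.1. Regularity of the Optimal State

Let $m=\lfloor s\rfloor$. For continuous $K_r$-valued functions, put
$$[f]_r=\|f\|_{L^2(0,\tau;K_r)}+\sup_t\|f(t)\|_r,\qquad\text{and let}\qquad\|x\|_*=\sum_{j=0}^{m+1}[x^{(j)}]_{-j}.$$

**Lemma 1.** *Let $x^0(t)=S^*(t)\phi$. The optimal pair satisfies*
$$\|u\|+\|x\|_*\le c\|\phi\|,\qquad\|x-x^0\|_*\le c\|B\|\|\phi\|.$$

*Proof.* Comparison with the zero control gives $\|u\|\le\|\mathcal O\phi\|\le c\|\phi\|$. Young's inequality then gives $[x-x^0]_0\le c\|B\|\|\phi\|$ and $[x]_0\le c\|\phi\|$. Since $F$ maps into $K_m=\mathcal D(A^m)$ and $S$ commutes with $A^m$, (5) gives $[p]_m\le c\|\phi\|$.

Now use
$$x^{(j+1)}=A^*x^{(j)}-Gp^{(j)},\qquad p^{(j+1)}=-Ap^{(j)}-Fx^{(j)}.$$
Since $F\in\mathcal L(K_{-m},K_m)$, induction yields $[x^{(j)}]_{-j}+[p^{(j)}]_{m-j}\le c\|\phi\|$ for $j\le m$. The first equation with $j=m$ bounds $x^{(m+1)}$. That equation also holds with $x-x^0$ in place of $x$, which gives the second estimate by induction. ∎

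### 3.2. Convergence of the Adjoint State Approximation

Define
$$(\mathcal E_nf)(t)=\int_t^\tau(S-S_n)(t'-t)f(t')\,dt'.$$

**Lemma 2.** *Every function $x$ with $\|x\|_*<\infty$ satisfies $[\mathcal E_n(Fx)]_0\le c\,\delta_n\|x\|_*$.*

*Proof.* Young's inequality gives
$$[\mathcal E_nf]_0\le c\,\varepsilon_n(r)[f]_r.\tag{6}$$
Integrate by parts using $S=(ST)'$ and $S_n=(S_nT_n)'$. This yields
$$\begin{aligned}\big(\mathcal E_nf+\mathcal E_n(Tf')\big)(t)={}&-(T-T_n)f(t)-\int_t^\tau S_n(t'-t)(T-T_n)f'(t')\,dt'\\&+S_n(\tau-t)(T-T_n)f(\tau)+(S-S_n)(\tau-t)Tf(\tau),\end{aligned}$$
where the second line is absent if $\tau=\infty$. Hence, for $0\le r\le 2s$,
$$[\mathcal E_nf+\mathcal E_n(Tf')]_0\le c\,\rho_n(r)\big([f]_r+[f']_r\big).\tag{7}$$

*Case $s\ge\frac12$.* Apply (7) with $r=s$ to $f=T^jFx^{(j)}$ for $0\le j<m$. It remains to bound $\mathcal E_n(T^mFx^{(m)})$. If $s=m$, then (6) with $r=2s$ does so.

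Otherwise, let $\sigma=s-m\in(0,1)$ and split $F=F_1+F_2$, where
$$F_1=\sum_{l'\le l}E_lFE_{l'},\qquad F_2=\sum_{l'>l}E_lFE_{l'}.$$
We have $\|E_lFE_{l'}\|\le c2^{-(l+l')s}$. The blocks of $J^{s+\sigma-1}F_1J^{m+1}$ are therefore bounded by $c2^{-(1-\sigma)|l-l'|}$, and those of $J^{s+\sigma}F_2J^m$ by $c2^{-\sigma|l-l'|}$. Both operators are bounded by Schur's test.

Note that $s+\sigma-1\ge0$. With $f=T^mF_1x^{(m)}$, assumption (A2) now gives
$$[T^mF_2x^{(m)}]_{2s}+[f]_{2s-1}+[f']_{2s-1}+[Tf']_{2s}\le c\|x\|_*.$$
Apply (7) to $f$ with $r=2s-1$. Then apply (6) with $r=2s$ to $Tf'$ and to $T^mF_2x^{(m)}$.

*Case $s<\frac12$.* Put $\kappa=\varepsilon_n(1)+\rho_n(0)$ and $f=E_lFE_{l'}x$. We estimate $\mathcal E_nf$ in three ways: by (6) with $r=0$; by (6) with $r=1$; and by (7) with $r=0$ followed by (6) with $r=1$. Together these give
$$[\mathcal E_nf]_0\le c2^{-(l+l')s}\min\{1,\kappa2^l,\kappa2^{l'}\}\|x\|_*.$$
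The sum of these coefficients over $l,l'$ is at most $c\sum_l2^{-2ls}\min\{1,\kappa2^l\}\le c\kappa^{2s}$. ∎

### 3.3. Approximation Error

**Theorem 1.** *Assume (A1)–(A3). For every $n$ and every $\tau\in(0,\infty]$,*
$$\|\Sigma-\Sigma_n\|\le c\,\delta_n.\tag{8}$$
*If $W,W_n$ are the corresponding solutions for $B=0$, then also*
$$\|(\Sigma-\Sigma_n)-(W-W_n)\|\le c\|B\|\,\delta_n.\tag{9}$$

*Proof.* Let $\|\phi\|=1$, let $u,x,y$ be optimal, and put
$$e=(\mathcal O-\mathcal O_n)\phi+(\mathcal D-\mathcal D_n)u,\qquad g=-(\mathcal D-\mathcal D_n)^*y-\mathcal D_n^*e.$$
By (5), $g=u+\mathcal D_n^*(y-e)$. The approximate cost of the control $u+v$ is therefore
$$(\Sigma\phi,\phi)-2\operatorname{Re}(y,e)+\|e\|^2+\big(2\operatorname{Re}(g,v)+\|v\|^2+\|\mathcal D_nv\|^2\big).$$
The minimum of the last bracket over $v$ equals $-\vartheta\|g\|^2$ for some $\vartheta\in[0,1]$. With $\eta=\mathcal E_n(Fx)$, we have $(y,e)=(\eta(0),\phi)+(B^*\eta,u)$. Thus
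$$((\Sigma_n-\Sigma)\phi,\phi)=-2\operatorname{Re}(\eta(0),\phi)-2\operatorname{Re}(B^*\eta,u)+\|e\|^2-\vartheta\|g\|^2.\tag{10}$$

Let $\eta^0,e^0$ be the corresponding quantities for $B=0$. Lemmas 1 and 2 give
$$[\eta]_0\le c\,\delta_n,\qquad[\eta-\eta^0]_0\le c\|B\|\delta_n.$$
Since $\|C(S-S_n)^*(t)\|\le c\,\varepsilon_n(s)e^{-\alpha t}$ and $\|\mathcal D_n\|\le c\|B\|$, we also have
$$\|e\|\le c\,\varepsilon_n(s),\qquad\|e-e^0\|+\|g\|\le c\|B\|\varepsilon_n(s).$$
Insert these bounds in (10) and use (3). Self-adjointness gives (8). Subtracting from (10) its version for $B=0$ gives (9). ∎

The feedback gains are $B^*\Sigma$ and $B^*\Sigma_n$, so every upper bound on $\|\Sigma-\Sigma_n\|$ passes to them.

## 4. A Weakly Damped Wave Model LQR Control Problem

### 4.1. Problem Definition

Let $\Lambda\ge I$ be self-adjoint with compact inverse. Let $\dot H^r$ be its scale, with norm $|v|_r=\|\Lambda^{r/2}v\|$. For a constant $\gamma>0$, set
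$$H=\dot H^1\times\dot H^0,\qquad A(v,w)=(w,-\Lambda v-\gamma w).$$
Assumption (A2) holds with $J=\Lambda^{1/2}$ acting componentwise, so that $K_r=\dot H^{r+1}\times\dot H^r$. The unitary map $(v,w)\mapsto(v,-w)$ exchanges $A$ and $A^*$. Our results therefore cover both the regulator and the filter.

### 4.2. Finite Element Approximation

Let $V_h\subset\dot H^1$ be finite dimensional, where $h$ ranges over a bounded set of positive numbers. Denote by $R_h$ and $P_h$ the orthogonal projections onto $V_h$ in $\dot H^1$ and $\dot H^0$. Let $\Lambda_h$ be the Galerkin operator, so that $\Lambda_hR_h=P_h\Lambda$. Define $A_h$ on $H_h=V_h\times V_h$ by replacing $\Lambda$ with $\Lambda_h$.

Our only hypothesis on $V_h$ is that, for an integer $k\ge1$,
$$|v-R_hv|_1\le ch^k|v|_{k+1}\qquad(v\in\dot H^{k+1}).\tag{11}$$
For the Dirichlet Laplacian on a polytope, this holds for Lagrange elements of degree $k$ on shape-regular meshes whenever $\dot H^{k+1}\subset H^{k+1}(\Omega)$. Examples are boxes for any $k$, and convex polytopes for $k=1$.

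In orthonormal bases built from eigenfunctions, $A$ and $A_h$ are direct sums of blocks
$$a(\omega)=\begin{pmatrix}0&\omega\\-\omega&-\gamma\end{pmatrix}.$$
The Lyapunov function $|z|^2+\kappa\omega^{-1}\operatorname{Re}(z_1\bar z_2)$, with $\kappa>0$ small, gives $M,\alpha>0$ such that
$$\|e^{ta(\omega)}\|\le Me^{-2\alpha t}\qquad(\omega\ge\tfrac12).\tag{12}$$
Thus (A1) holds. The following lemma is proved in Appendix B.

**Lemma 3.** *Under (11), for every $r\ge0$,*
$$\varepsilon_h(r)\le ch^{\min\{k,\theta r\}},\qquad\|T-T_h\|_{\mathcal L(K_r,H)}\le ch^{\min\{k,r+1\}}.$$

Inserting these bounds into the definition of $\delta_h$ and applying Theorem 1 gives our second result.

**Theorem 2.** *For the wave system above, assume (A3) and (11). Then $\delta_h$ and $\|\Sigma-\Sigma_h\|$ are at most*
$$ch^{\min\{k,\,s+1,\,2\theta s\}}\quad\text{if }\tau=\infty,\qquad ch^{\min\{k,\,\theta(s+1),\,2\theta s\}}\quad\text{if }\tau<\infty,$$
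*with $c$ independent of $\tau$.*

## 5. Sharp Error Estimates on Uniform Meshes

### 5.1. Problem Definition

Let $\Lambda$ be the Dirichlet Laplacian on $(0,\pi)^d$, and let $0<\gamma<2$. Let $V_h$ consist of the continuous tensor-product elements of degree $k$ that vanish on the boundary, on the uniform mesh with $h=\pi/n$. Constants may now depend on $\tau$.

Write $e_j=\sqrt{2/\pi}\sin jx$. We need the following form of the discrete dispersion relation (compare [1]), proved in Appendix A.

**Lemma 4.** *Let $d=1$. There are $\xi_0\in(0,1)$, $c_k>0$, and an odd real function $\psi\in C_c^\infty(\mathbb R)$ with $|\psi'|\le\frac12$ and $\psi(\xi)=c_k\xi^{2k+1}+O(\xi^{2k+3})$, such that the following holds. Put $\omega_j=j+h^{-1}\psi(jh)$. For $1\le j\le\xi_0/h$, the operator $\Lambda_h$ has an $L^2$-normalized eigenfunction $e_{j,h}$ with eigenvalue $\omega_j^2$. Its sine series contains only indices congruent to $\pm j$ modulo $2n$, and*
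$$|e_j-e_{j,h}|_0+j^{-1}|e_j-e_{j,h}|_1\le c(jh)^k.$$

### 5.2. Cancellation of Dispersion in One Dimension

**Proposition 1.** *If $d=1$ and (A3) holds, then $\|\Sigma-\Sigma_h\|\le ch^\nu$, with $\nu$ from Table 1.*

*Proof.* Put $q=\min\{k,s+1,2s\}\ge\nu$. Write $A=iL-\Gamma$, where $\Gamma(v,w)=(0,\gamma w)$. Then $L$ is self-adjoint and $|L|=J$. Define
$$\tilde L=L+h^{-1}\psi(hL),\qquad\tilde A=i\tilde L-\Gamma.$$
The blocks of $\tilde A$ are $a(\omega_j)$, with $j/2\le\omega_j\le3j/2$. Hence $\tilde A$ satisfies (A1) and (A2) uniformly in $h$. Let $\tilde S$ and $\tilde\Sigma$ be its semigroup and Riccati solution.

*Step 1: comparison of $\tilde\Sigma$ with $\Sigma_h$.* On the modes $j\le\xi_0/h$, define $\Theta$ by
$$(e_j/j,0)\mapsto(e_{j,h}/\omega_j,0),\qquad(0,e_j)\mapsto(0,e_{j,h}).$$
Then $S_h\Theta=\Theta\tilde S$. Different $j$ involve disjoint sets of sine indices, so Lemma 4 gives $\|(\Theta-I)z\|\le ch^k\|z\|_k$. On these modes,
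$$\tilde S-S_h=(I-\Theta)\tilde S+S_h(\Theta-I).$$
On the remaining modes, $\|z\|\le ch^k\|z\|_k$. By interpolation, the pair $(\tilde A,A_h)$ has $\varepsilon_h(r)\le ch^{\min\{k,r\}}$.

Moreover,
$$\|a(\omega_j)^{-1}-a(j)^{-1}\|\le cj^{-1}\min\{1,(jh)^k\}.$$
With Lemma 3, this shows that the pair has $\rho_h(r)\le ch^{\min\{k,r+1\}}$. Theorem 1 yields $\|\tilde\Sigma-\Sigma_h\|\le ch^q$.

*Step 2: reduction to a commutator.* Let $(L_1,L_2)$ be either ordering of $(L,\tilde L)$, with generators $A_1,A_2$ and Riccati solutions $\Sigma_1,\Sigma_2$. Since $\xi+\psi(\xi)$ is a diffeomorphism, in both cases
$$L_1=L_2+g(L_2),\qquad g(\xi)=h^{-1}g_0(h\xi),$$
for a fixed real $g_0\in C_c^\infty(\mathbb R)$ with $g_0(\xi)=O(\xi^{2k+1})$.

Let $x,u$ be optimal for $A_2$, with $\|\phi\|=1$. If $\tau=\infty$, all operator families below are constant in time. The Riccati equation for $\Sigma_1$ gives
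$$\frac d{dt}(\Sigma_1x,x)=\|u+B^*\Sigma_1x\|^2-\|u\|^2-\|Cx\|^2-(i[g(L_2),\Sigma_1]x,x),$$
where $\Sigma_1$ is evaluated at $\tau-t$. Integrating,
$$((\Sigma_1-\Sigma_2)\phi,\phi)\le\int_0^\tau\big(i[g(L_2),\Sigma_1(\tau-t)]x,x\big)\,dt.\tag{13}$$
As both orderings are allowed, it suffices to bound this integral by $ch^\nu$.

Suppose $X(t),Z(t)$ are Lipschitz families of operators on the finite-dimensional space $\Pi_lH$, and put
$$\Delta=\dot Z-i[L_2,Z]+i[g(L_2),X].$$
Then
$$\frac d{dt}(Z(\tau-t)x,x)=\big((i[g(L_2),X]-\Delta)x,x\big)+O\big(\|Z\|(\|x\|^2+\|u\|^2)\big).$$
By Lemma 1,
$$\Big|\int_0^\tau\big([g(L_2),X(\tau-t)]x,x\big)\,dt\Big|\le c\operatorname*{ess\,sup}_t\big(\|Z\|+\|\Delta\|\big).\tag{14}$$
We split $\Sigma_1$ into pieces and choose a corrector $Z$ for each piece.

*Step 3: a stationary corrector.* We use the classical Fourier formula for commutators. If $f(\xi)=\int\hat f(t)e^{it\xi}dt$, then $[f(L_2),X]=[L_2,Z]$ with
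$$Z=i\int\hat f(t)\int_0^te^{it'L_2}Xe^{i(t-t')L_2}\,dt'\,dt,\qquad\|Z\|\le\|X\|\int|t\hat f(t)|\,dt.$$
This follows by differentiating the inner integrand in $t'$.

If $h2^l>1$, take $f=g$. The last integral is then independent of $h$. If $h2^l\le1$, take $f=\chi(2^{-l}\cdot)g$, where $\chi\in C_c^\infty$ equals $1$ on $[-3,3]$. The functions $2^{-l}(h2^l)^{-2k}f(2^l\cdot)$ are bounded in $C_c^\infty$, so the integral is $O((h2^l)^{2k})$.

In both cases $f(L_2)=g(L_2)$ on $\Pi_lH$. We obtain a linear map $\mathcal T_l$ on the operators of $\Pi_lH$ with
$$[L_2,\mathcal T_lX]=[g(L_2),X],\qquad\|\mathcal T_l\|\le c\min\{1,(h2^l)^{2k}\}.$$

*Step 4: infinite horizon.* Apply Theorem 1 to $A_1$ and its restriction to $\Pi_{l-1}H$. For this pair, $\varepsilon(r)\le c2^{-lr}$ and $\rho(r)\le c2^{-l(r+1)}$. The approximate solution is annihilated by $E_l$, so $\|E_l\Sigma_1\|\le c2^{-lq}$ for every horizon. Hence
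$$\Sigma_1=\sum_lX_l,\qquad X_l=\Pi_l\Sigma_1\Pi_l-\Pi_{l-1}\Sigma_1\Pi_{l-1},\qquad\|X_l\|\le c2^{-lq}.$$
For $\tau=\infty$, use (14) with $Z=\mathcal T_lX_l$ and $\Delta=0$. The integral in (13) is at most
$$c\sum_l2^{-lq}\min\{1,(h2^l)^{2k}\}\le ch^q=ch^\nu.$$

*Step 5: finite horizon.* Theorem 2 covers $s\ge1$, so let $s<1$.

We first show that $t\mapsto\Sigma_1(t)$ is Lipschitz into $\mathcal L(K_{-s},K_s)$. Since the semigroup commutes with $J$, the control optimal for $A_1$ on $[0,t]$ has norm at most $\|\mathcal O\phi\|\le c\|\phi\|_{-s}$. Extend this control by zero. Its output is bounded by $c\|\phi\|_{-s}$ at all times. For $t'>t$, it follows that
$$0\le((\Sigma_1(t')-\Sigma_1(t))\phi,\phi)\le c(t'-t)\|\phi\|_{-s}^2,$$
which is the claim.

Write $X_l=N_l+O_l+O_l^*$, where $O_l=E_l\Sigma_1\Pi_{l-4}$. The part $N_l$ consists of at most seven blocks whose indices lie in $[l-3,l]$. Therefore $\|N_l\|+\|\dot N_l\|\le c2^{-2ls}$. Use (14) with $Z=\mathcal T_lN_l$ and $\Delta=\mathcal T_l\dot N_l$. These parts contribute at most
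$$c\sum_l2^{-2ls}\min\{1,(h2^l)^{2k}\}\le ch^{2s}.$$

On operators of the form $X=E_lX\Pi_{l-4}$, define $\mathcal M_\iota X=i[L_\iota,X]$ for $\iota=1,2$. Each map generates a group of isometries. We have $|L_\iota|\ge2^{l-1}$ on $E_lH$ and $|L_\iota|\le2^{l-2}$ on $\Pi_{l-4}H$. Consequently,
$$\|\mathcal M_\iota^{-1}\|\le2^{2-l},\qquad\|\mathcal M_1-\mathcal M_2\|\le ch^{2k}2^{l(2k+1)}.$$
Equation (1) gives $\dot O_l=\mathcal M_1O_l+Q$, where
$$Q=E_l(F-\Gamma\Sigma_1-\Sigma_1\Gamma-\Sigma_1G\Sigma_1)\Pi_{l-4}.$$
Since $\Gamma$ commutes with $E_l$, the Lipschitz bound gives $\|Q\|+\|\dot Q\|\le c2^{-ls}$. The solution of $\dot Z_\iota=\mathcal M_\iota Z_\iota+Q$ with $Z_\iota(0)=0$ is
$$Z_\iota(t)=\mathcal M_\iota^{-1}\Big(e^{t\mathcal M_\iota}Q(0)-Q(t)+\int_0^te^{(t-t')\mathcal M_\iota}\dot Q(t')\,dt'\Big).$$
Here $Z_1=O_l$. For $X=O_l$, the corrector $Z=Z_2-Z_1$ has $\Delta=0$, and
$$\|Z\|\le c2^{-l(s+1)}\min\{1,h^{2k}2^{l(2k+1)}\}.$$
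These bounds sum to at most $ch^{\theta(s+1)}$. The adjoint parts contribute the complex conjugates in (13). This completes the proof. ∎

### 5.3. Lower Bounds

Let $\mathfrak e_h$ be the supremum of $\|W-W_h\|$ over scalar sensors $C=(\cdot,z)$ with $z$ real-valued and $\|z\|_s\le1$.

**Proposition 2.** *For every $d\ge1$ and all small $h$, we have $\mathfrak e_h\ge ch^\nu$ and $\varepsilon_h(s)\ge ch^{\min\{k,\theta s\}}$.*

*Proof.* Put
$$W[z,z']\phi=\int_0^\tau(\phi,S(t)z')\,S(t)z\,dt,$$
and define $W_h[z,z']$ likewise. The solution for $B=0$ and $C=(\cdot,z)$ is $W[z,z]$.

The reflection $x_1\mapsto\pi-x_1$ commutes with $S$ and $S_h$. If $z,z'$ have opposite parity, then $(W-W_h)[z,z']$ is an off-diagonal block of $(W-W_h)[z+z',z+z']$. Scaling, and splitting into real and imaginary parts, gives
$$\|(W-W_h)[z,z']\|\le c\,\mathfrak e_h\|z\|_s\|z'\|_s\tag{15}$$
for such pairs.

For $\mathbf j\in\mathbb N^d$, let $e_{\mathbf j}$ be the product of the $e_{j_\ell}$. When $h|\mathbf j|\le\xi_0$, let $e_{\mathbf j,h}$ be the product of the $e_{j_\ell,h}$. Its eigenvalue is $\omega_{\mathbf j}^2=\sum_\ell\omega_{j_\ell}^2$, so as $h|\mathbf j|\to0$,
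$$\omega_{\mathbf j}-|\mathbf j|=(c_k+o(1))\,h^{2k}|\mathbf j|^{-1}\sum_\ell j_\ell^{2k+2}.\tag{16}$$
With $\zeta(\omega)=-\gamma/2+i\sqrt{\omega^2-\gamma^2/4}$, define the unit vectors
$$z_{\mathbf j}=\frac{(e_{\mathbf j},\ \zeta(|\mathbf j|)e_{\mathbf j})}{\sqrt2\,|\mathbf j|},\qquad\phi_{\mathbf j}=\frac{(e_{\mathbf j,h},\ -\overline{\zeta(\omega_{\mathbf j})}e_{\mathbf j,h})}{\sqrt2\,\omega_{\mathbf j}}.$$
They satisfy $Az_{\mathbf j}=\zeta(|\mathbf j|)z_{\mathbf j}$ and $A_h^*\phi_{\mathbf j}=\overline{\zeta(\omega_{\mathbf j})}\phi_{\mathbf j}$. As $h|\mathbf j|\to0$,
$$|(z_{\mathbf j},\phi_{\mathbf j})|=\sqrt{1-\gamma^2/(4|\mathbf j|^2)}+o(1)\ge c.$$

For a pair $\mathbf j,\mathbf j'$ with $j_1-j_1'$ odd, put
$$\mu=\zeta(|\mathbf j|)+\overline{\zeta(|\mathbf j'|)},\qquad\Phi(\mu)=\int_0^\tau e^{\mu t}dt.$$
Since $\operatorname{Re}\mu=-\gamma$, we have $|\Phi(\mu)|\ge c/|\mu|$. Now $W[z_{\mathbf j},z_{\mathbf j'}]z_{\mathbf j'}=\Phi(\mu)z_{\mathbf j}$, while $W_h$ has range in $H_h$. Thus (15) gives
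$$\mathfrak e_h\ge c\,(|\mathbf j||\mathbf j'|)^{-s}|\mu|^{-1}\|(I-\pi_h)z_{\mathbf j}\|.\tag{17}$$

When $h|\mathbf j|$ and $h|\mathbf j'|$ are small, put $\mu_h=\zeta(\omega_{\mathbf j})+\overline{\zeta(\omega_{\mathbf j'})}$. We then have the exact identity
$$\big((W-W_h)[z_{\mathbf j},z_{\mathbf j'}]\phi_{\mathbf j'},\phi_{\mathbf j}\big)=(z_{\mathbf j},\phi_{\mathbf j})\overline{(z_{\mathbf j'},\phi_{\mathbf j'})}\,\big(\Phi(\mu)-\Phi(\mu_h)\big).$$
Hence
$$\mathfrak e_h\ge c\,(|\mathbf j||\mathbf j'|)^{-s}|\Phi(\mu)-\Phi(\mu_h)|.\tag{18}$$
It remains to choose the modes.

*Order $k$.* Use (17) with any fixed admissible pair. For $\chi\in V_h$, the derivative $\partial_1\chi$ is piecewise of degree $k-1$ in $x_1$. By Taylor's formula on each cell, $\cos j_1x_1$ has $L^2$ distance at least $ch^k$ from such functions. Thus $\|(I-\pi_h)z_{\mathbf j}\|\ge ch^k$. This gives $\mathfrak e_h\ge ch^k$ and, taking $t=0$, also $\varepsilon_h(s)\ge ch^k$.

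*Orders $s+1$ and $2s$.* The $z_{\mathbf j}$ are orthonormal, so
$$\sum_{\mathbf j}\|\pi_hz_{\mathbf j}\|^2\le\dim H_h\le2(kn)^d.$$
Some $\mathbf j\in\{1,\dots,4kn\}^d$ therefore has $\|\pi_hz_{\mathbf j}\|^2\le\frac12$. In (17), take $\mathbf j'=(1,1,\dots,1)$ or $(2,1,\dots,1)$ according to parity. Then $|\mu|\le c/h$, and $\mathfrak e_h\ge ch^{s+1}$. Taking instead $\mathbf j'=\mathbf j+(1,0,\dots,0)$ gives $|\mu|\le c$ and $\mathfrak e_h\ge ch^{2s}$.

*Order $2\theta s$, for $d\ge2$.* Choose odd integers $N$ with $Nh^\theta\to1$, and take
$$\mathbf j=(8N,N,1,\dots,1),\qquad\mathbf j'=(7N,4N,1,\dots,1).$$
These have equal length, so $\mu=-\gamma$. By (16), $\mu_h\to-\gamma+ib$, where
$$b=c_k65^{-1/2}\big(64^{k+1}+1-49^{k+1}-16^{k+1}\big).$$
Strict convexity gives $b>0$. Then
$$\operatorname{Re}(\Phi(\mu)-\Phi(\mu_h))\to\int_0^\tau e^{-\gamma t}(1-\cos bt)\,dt>0,$$
and (18) gives $\mathfrak e_h\ge ch^{2\theta s}$.

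*Order $\theta(s+1)$, for $\tau<\infty$.* Choose even integers $N$ with $c_kh^{2k}N^{2k+1}\to\pi/\tau$. Take $\mathbf j=(N,1,\dots,1)$ and $\mathbf j'=(1,\dots,1)$. Then $\mu_h-\mu\to i\pi/\tau$ and $|\mu|/N\to1$, so
$$|\Phi(\mu)-\Phi(\mu_h)|=\frac{|e^{\mu\tau}-e^{\mu_h\tau}|}{|\mu|}+O(N^{-2})\ge\frac cN.$$
Now (18) gives $\mathfrak e_h\ge ch^{\theta(s+1)}$.

Finally, the last choice of $\mathbf j$ with $\tau=1$ gives $|((S-S_h)(1)z_{\mathbf j},\phi_{\mathbf j})|\ge c$. Hence $\varepsilon_h(s)\ge ch^{\theta s}$. ∎

### 5.4. Approximation Error

**Theorem 3.** *In the setting of §5.1, fix $d,k\ge1$, $s>0$ and $\tau\in(0,\infty]$, and let $\nu$ be given by Table 1. As $h\to0$,*
$$\sup\big\{\|\Sigma-\Sigma_h\|:\ \|B\|\le1,\ \|C^*\|_{\mathcal L(Y,K_s)}\le1\big\}\asymp h^\nu,\qquad\varepsilon_h(s)\asymp h^{\min\{k,\theta s\}}.$$
*The lower bound already holds for $B=0$ and real scalar sensors. If $d\ge2$, it holds for every fixed bounded $B$, with the supremum taken over these sensors alone.*

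*Proof.* Lemma 3, Theorem 2 and Propositions 1 and 2 give everything except the last sentence. For that, note that the solutions for the data $(B,\kappa C)$ are $\kappa^2$ times those for $(\kappa B,C)$. When $d\ge2$, Theorem 2 gives $\delta_h\le ch^\nu$. By (9) and Proposition 2, for $0<\kappa\le1$ the supremum is at least
$$\kappa^2(c_1-c_2\kappa\|B\|)h^\nu,$$
with $c_1,c_2>0$ independent of $\kappa$ and $h$. Choose $\kappa$ small. ∎

**Remark.** The zero initial value in (1) matters. Take $B=C=0$ and the initial value $(\cdot,z)z$ with $\|z\|_s\le1$. The finite-horizon argument in Proposition 2 then applies with $e^{\mu\tau}$ in place of $\Phi(\mu)$, and gives the worst-case lower bound $ch^{\theta s}$. For such initial values the semigroup order cannot be improved.

### 5.5. Consequences for the Model Problems of [5]

*The string.* The sensor in [5] is $C(v,w)=(\int p_1v,\int p_2w)$. Condition (A3) holds when $p_1\in\dot H^{s-1}$ and $p_2\in\dot H^s$. For $k\ge2$ on uniform meshes, equation (2) therefore converges with the full order $k$ as soon as
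$$p_1\in\dot H^{k-2},\qquad p_2\in\dot H^{k-1}.$$
This saves five derivatives on $p_1$ and four on $p_2$, and allows any bounded actuator, discretized as $\pi_hB$.

A point measurement of the displacement satisfies (A3) for every $s<\frac12$. With linear elements on uniform meshes, equation (2) then converges with every order below $1$. The semigroup bound on the same spaces gives only orders below $\frac13$.

*The thermal problem.* For the Neumann problem on the square with Gaussian profiles and quadratic elements, [5] reports a numerical order of about $0.9$. Take $J=-A$. Cosine expansion shows that every smooth function lies in $K_s$ for $s<\frac34$. The standard elliptic and smooth-data parabolic estimates [17, Chapters 2–3] give $\rho_h(r)\le ch^{2r+2}$ for $0\le r\le\frac12$ and $\tau=\infty$, and $\varepsilon_h(r)\le ch^{2r}$ for $0\le r\le\frac32$. Theorem 1 yields every order below $3$. The reported value is therefore not the asymptotic order of the exact Galerkin method.

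## 6. Conclusion

For sensors of limited smoothness, the semigroup error overestimates the Riccati error. For weakly damped waves on uniformly meshed cubes, we have found the exact worst-case order for every degree, smoothness and dimension. For the time-independent equation on a string, numerical dispersion causes no loss of order.

The analysis assumes bounded actuators and uniform exponential stability, and the wave results assume constant damping. The lower bounds use sensors that depend on $h$, so an individual sensor may converge faster. They concern the Riccati operator, and we do not claim that the resulting bounds for feedback gains are sharp.

## Appendix A. The Discrete Dispersion Relation

*Proof of Lemma 4.* Norms here are in $L^2(0,1)$. Let $\mathcal P_\xi$ be the space of polynomials of degree at most $k$ with $v(1)=e^{i\xi}v(0)$. Let $\beta(\xi)$ be the minimum of $\|v'\|^2/\|v\|^2$ on $\mathcal P_\xi$.

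In the basis consisting of $1+(e^{i\xi}-1)x$ and $x^\ell(1-x)$, $1\le\ell<k$, the mass and stiffness matrices are analytic in $\xi$. The eigenvalue $\beta(0)=0$ is simple, so $\beta$ is analytic near $0$. It is even by conjugation.

Put $f=e^{i\xi x}$, and let $\varrho$ be the distance from $f'$ to the polynomials of degree $k-1$. Taylor's formula gives $\varrho=d_k|\xi|^{k+1}(1+O(\xi))$ with $d_k>0$. On quasi-periodic functions, the form $Q(v)=\|v'\|^2-\xi^2\|v\|^2$ is unchanged by adding multiples of $f$.

Let $p(0)=1$, and let $p'$ be the best approximation to $f'$ of degree $k-1$. The mean of $f'$ is preserved, so $p\in\mathcal P_\xi$. Also $\|p-f\|\le\varrho$ and $Q(p)=Q(p-f)\le\varrho^2$. Hence
$$\beta-\xi^2\le\varrho^2/(1-\varrho)^2.$$

Write a normalized minimizer as $v=af+w$, with $a\ge0$ and $w\perp f$. Fourier expansion gives $\|w'\|\ge\pi\|w\|$ for small $\xi$, so
$$\beta-\xi^2=Q(w)\ge(1-\xi^2/\pi^2)\|w'\|^2.$$
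Thus $\|w'\|=O(\varrho)$ and $a=1-O(\varrho^2)$. Since $\|w'\|=\|v'-af'\|\ge a\varrho$, we conclude that
$$\beta(\xi)=\xi^2+d_k^2\xi^{2k+2}(1+O(\xi)),\qquad\|v-f\|_{H^1}=O(|\xi|^{k+1}).$$
Near zero, set $\psi(\xi)=\xi\sqrt{\beta(\xi)/\xi^2}-\xi$. This function is odd and analytic, with $c_k=d_k^2/2$. Multiplying by an even cutoff of sufficiently small scale gives $|\psi'|\le\frac12$ and leaves $\psi$ unchanged on some $[-\xi_0,\xi_0]$.

For $\xi=jh\le\xi_0$, extend $v$ by $v(x+1)=e^{i\xi}v(x)$. Then $v(x/h)$ is a $2\pi$-periodic finite element function whose frequencies are congruent to $j$ modulo $2n$. Distinct eigenspaces of translation by $h$ are orthogonal for both the mass and stiffness forms. Hence $v(x/h)$ is a periodic discrete eigenfunction with eigenvalue $h^{-2}\beta(jh)=\omega_j^2$.

Its odd part is a Dirichlet eigenfunction on $(0,\pi)$. It differs from $i\sin jx$ by $O((jh)^{k+1})$ in $L^2$ and by $O(j(jh)^k)$ in $H^1$. Dividing by $i$ and normalizing gives $e_{j,h}$. ∎

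## Appendix B. Error Estimates for the Weakly Damped Wave Semigroup

Fractional orders for nonsmooth wave data are classical [3, 16]. Estimate (20) below is the time-domain counterpart of the Helmholtz estimate in [8], and one step of its proof follows the subspace argument of [7].

*Proof of Lemma 3.* Interpolation and duality in (11) give, for $r\ge0$,
$$|v-R_hv|_1\le ch^{\min\{k,r\}}|v|_{r+1},\qquad|v-R_hv|_0\le ch|v-R_hv|_1.\tag{19}$$
The inverses are
$$T(f,g)=(-\Lambda^{-1}(g+\gamma f),\,f),\qquad T_h(f,g)=(-R_h\Lambda^{-1}(g+\gamma R_hf),\,R_hf).$$
Their difference has norm at most
$$|(I-R_h)\Lambda^{-1}(g+\gamma f)|_1+(1+\gamma)|(I-R_h)f|_0.$$
By (19), this proves the resolvent estimate.

For $\lambda\ge1$, we claim that on the spectral subspace $\{J\le\lambda\}$,
$$\|S(t)-S_h(t)\|\le ce^{-\alpha t}\min\{1,\ (h\lambda)^k+\lambda(h\lambda)^{2k}\}.\tag{20}$$
We may assume that $h\lambda$ is small. Let $\mathcal R(v,w)=(R_hv,R_hw)$ and $\mathcal N=A_h\mathcal R-\mathcal RA$. Then
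$$S(t)-S_h(t)=(I-\mathcal R)S(t)-S_h(t)(I-\mathcal R)-\int_0^tS_h(t-t')\mathcal NS(t')\,dt'.$$
On this subspace, (19) gives $\|I-\mathcal R\|\le c(h\lambda)^k$. For a unit vector $(v,w)$ in it,
$$\mathcal N(v,w)=(0,-P_h\varrho),\qquad\varrho=(I-R_h)\Lambda v,\qquad|\varrho|_1+h^{-1}|\varrho|_0\le ch^k\lambda^{k+2}.$$
Put $\mu=2(1+\gamma)^2\lambda$. Split $\mathcal N=\mathcal N_1+\mathcal N_2$ by projecting its values onto the spectral subspaces $\{\Lambda_h\le\mu^2\}$ and $\{\Lambda_h>\mu^2\}$.

*The high part.* On the second subspace $\|A_h^{-1}\|\le(1+\gamma)/\mu$, while $\|A\|\le(1+\gamma)\lambda$ on $\{J\le\lambda\}$. Hence
$$\Xi=\sum_{j\ge0}A_h^{-j-1}\mathcal N_2A^j$$
converges, solves $A_h\Xi-\Xi A=\mathcal N_2$, and has norm at most $c(h\lambda)^{k+1}$. The corresponding part of the integral equals $S_h(t)\Xi-\Xi S(t)$.

*The low part.* Let $E$ be the spectral projection for $\{\Lambda>4\mu^2\}$. Over $\chi\in\{\Lambda_h\le\mu^2\}$ with $|\chi|_0\le1$, put
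$$\beta_1=\sup|(I-R_h)\Lambda^{-1}\chi|_1,\qquad\beta_2=\sup|E\chi|_0.$$
Splitting $\chi=(I-E)\chi+E\chi$ in (19) gives
$$\beta_1\le ch^k\mu^{k-1}+ch\beta_2.$$
Applying $E$ to the identity $\chi=\Lambda^{-1}\Lambda_h\chi-(I-R_h)\Lambda^{-1}\Lambda_h\chi$ gives
$$\beta_2\le\tfrac14\beta_2+ch\mu^2\beta_1.$$
Since $h\mu$ is small, these imply $\beta_1\le ch^k\lambda^{k-1}$. Galerkin orthogonality gives
$$(\varrho,\chi)_{\dot H^0}=(\varrho,(I-R_h)\Lambda^{-1}\chi)_{\dot H^1},$$
so $\|\mathcal N_1\|\le c\lambda(h\lambda)^{2k}$. Together with (12), this proves (20).

Finally, sum (20) over dyadic $\lambda\ge1$:
$$\varepsilon_h(k+\tfrac12)\le c\sum_\lambda\Big(h^k\lambda^{-1/2}+\lambda^{-k-1/2}\min\{1,h^{2k}\lambda^{2k+1}\}\Big)\le ch^k.$$
Interpolation with $\varepsilon_h(0)\le2M$ gives $\varepsilon_h(r)\le ch^{\theta r}$ for $0\le r\le k+\frac12$. Monotonicity covers larger $r$. ∎
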